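# Sharp polynomial approximation rates for McKean-Vlasov SDEs with analytic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A McKean-Vlasov SDE with separable coefficients is determined by a curve of finitely many moments. The stochastic gradient method of Agarwal, Amato, Pagliarani and dos Reis looks for this curve among polynomials of degree $n$. We determine the error of this reduction when the coefficients are bounded and holomorphic in a complex strip. The error is at most $C\exp(-c\sqrt n\log n)$, even if the noise is degenerate and depends on the law. Up to the constant in the exponent, this rate is attained by a scalar equation with trigonometric coefficients, whose moments lose analyticity at a positive time. No other space of the same dimension, fixed in advance, has a better rate on the whole class. Under uniform ellipticity, the sharp rate for polynomials is $\exp(-cn^{2/3})$. For the noisy Kuramoto model started from a point, the error is $\exp(-n^{2/3+o(1)})$.

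## 1. Introduction

In this work, we find how well polynomials in time approximate the moments of a McKean-Vlasov stochastic differential equation (MV-SDE) with bounded analytic coefficients. The equations have the separable form

$$dX_t=\sum_{j=1}^K\bar\gamma_j(t)\big(\alpha_j(t,X_t)\,dt+\beta_j(t,X_t)\,dW_t\big),\qquad \bar\gamma(t)=\mathbb E[\varphi(X_t)],\qquad X_0=\xi. \tag{1.1}$$

They include the Kuramoto model, and they arise when a general interaction kernel is projected on a basis [3]. Once $\bar\gamma$ is known, (1.1) is an ordinary SDE. Agarwal, Amato, Pagliarani and dos Reis [1] use this to avoid particle systems. They run stochastic gradient descent on a fixed-point residual, over polynomial curves of degree $n$. Using Jackson's theorem, they bound the resulting approximation error by $O(n^{-N})$ when the data have about $2N$ bounded space derivatives.

The model coefficients in [1] are trigonometric, Gaussian and bounded rational functions, which are all analytic. It is natural to ask whether the error then decays geometrically and, if it does not, what the true rate is.

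The closest results we know come from parabolic equations. Spectral methods in time converge geometrically when the solution is analytic [12], but Kowalevsky [10] showed that analytic data do not give analyticity at $t=0$. At positive times, analyticity is known for broad classes of non-degenerate equations [2, 6, 7]. For degenerate operators, analytic hypoellipticity can fail [13], and Kolmogorov equations with smooth coefficients can lose regularity in space [9]. We are not aware of a sharp approximation rate in time for degenerate analytic diffusions, even without mean-field interaction.

Our results are summarized below. "Bounded analytic" refers to Assumption 2.1, and the first two rates are sharp in the worst case, up to the value of $c$.

| Setting | Error at degree $n$ | Reference |
|---|---|---|
| Bounded analytic coefficients | $\exp(-c\sqrt n\log n)$ | Theorems 3.1, 3.2 |
| The same, uniformly elliptic | $\exp(-cn^{2/3})$ | Theorem 3.1, Proposition 4.1 |
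| Noisy Kuramoto model, started from a point | $\exp(-n^{2/3+o(1)})$ | Proposition 4.1 |
| An example with linear coefficients | at least $\exp(-3\log^2n)$ infinitely often | Proposition 4.3 |

Theorem 3.3 shows that splines, wavelets or any other basis fixed in advance cannot improve the first rate on the whole class. All these results concern the approximation space and the exact minimizers of the residual. We do not study the stochastic gradient iteration.

The first line is the main result. Trading one time derivative for two space derivatives suggests the rate $\exp(-c\sqrt n)$. The gain of a logarithm, and the fact that nothing more can be gained, are not visible from that count. The exponent $2/3$ is familiar from Chebyshev series of particular functions with an endpoint singularity [4].

For the upper bounds, we make time periodic by the Chebyshev substitution and conjugate the Fokker-Planck equation with a weight in space-time frequency. Such weights go back to Combes and Thomas [5] and, for nonlinear equations, to Foias and Temam [8]. For the main lower bound, we use a diffusion that cannot cross a barrier before a time $t_0$ but can cross it afterwards. We recover the mass beyond the barrier from four trigonometric moments by solving a parabolic equation sideways. The series used for this is classical for the heat equation (see [11]). Sideways propagation of non-analyticity also appears in [7], where it is caused by non-analytic coefficients.

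Section 2 gives the setting, Section 3 the main results, and Section 4 a study of specific models. The auxiliary propositions are proved in the Appendix.

| Notation | Description |
|---|---|
| $\mathbb T$, $\langle x\rangle$ | $\mathbb R/2\pi\mathbb Z$ and $1+\lvert x\rvert$ |
| $\hat h$ | Fourier coefficients or Fourier transform of $h$ |
| $S_n$ | $\mathbb R^K$-valued polynomials of degree at most $n$ |
| $d_n=d_n(\bar\gamma)$ | distance from $\bar\gamma$ to $S_n$ in the supremum norm on $[0,T]$ |
| $P_n$ | an element of $S_n$ attaining this distance |
| $c$, $C$ | positive constants that may change from line to line |

## 2. McKean-Vlasov SDEs with analytic separable coefficients

Fix $T>0$. In (1.1), $X$ takes values in $\mathbb R^d$, $W$ is a $q$-dimensional Brownian motion, and $\xi\in L^2$ is independent of $W$. We write $\gamma\alpha=\sum_j\gamma_j\alpha_j$ and $\gamma\beta=\sum_j\gamma_j\beta_j$.

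**Assumption 2.1.** There are $\rho,R>0$ such that $\alpha,\beta,\varphi$ have holomorphic extensions, bounded by $R$, to
$$\{(t,x)\in\mathbb C\times\mathbb C^d:\ \operatorname{dist}(t,[0,T])<\rho,\ |\operatorname{Im}x|<\rho\}.$$

The coefficients are then bounded and Lipschitz, so (1.1) has a unique strong solution [1, Section 2]. The next assumption is used only where stated.

**Assumption 2.2.** There is $\lambda>0$ such that $|(\bar\gamma(t)\beta(t,x))^\top\eta|^2\ge\lambda|\eta|^2$ for all $t\in[0,T]$ and $x,\eta\in\mathbb R^d$.

**Example 2.3.** Trigonometric polynomials, Gaussians and bounded rational functions of one variable satisfy Assumption 2.1. Non-degenerate additive noise, obtained by taking $\varphi_1=1$, satisfies Assumption 2.2.

### 2.1 The fixed-point residual

For a continuous curve $\gamma$, let $Z^\gamma$ solve (1.1) with $\gamma$ in place of $\bar\gamma$ in the coefficients. The residual of [1] is
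$$F(\gamma)=\big\|\mathbb E[\varphi(Z^\gamma_\cdot)]-\gamma\big\|_{L^2(0,T)}.$$
We minimize it without truncation or penalty, as in the experiments of [1].

**Lemma 2.4.** Under Assumption 2.1, for every continuous $\gamma$,
$$c\|\gamma-\bar\gamma\|_{L^2}\le F(\gamma)\le C\|\gamma-\bar\gamma\|_{L^2}.$$

*Proof.* Write $\gamma\alpha(Z^\gamma)-\bar\gamma\alpha(X)=(\gamma-\bar\gamma)\alpha(Z^\gamma)+\bar\gamma(\alpha(Z^\gamma)-\alpha(X))$, and likewise for $\beta$. Itô's isometry and Gronwall's lemma give
$$|\mathbb E\varphi(Z_t^\gamma)-\bar\gamma(t)|^2\le C\,\mathbb E|Z_t^\gamma-X_t|^2\le C\int_0^t|\gamma-\bar\gamma|^2,$$
with $C$ independent of $\gamma$. This proves the upper bound. It also shows that $y(t)=\int_0^t|\gamma-\bar\gamma|^2$ satisfies $y(t)\le 2F(\gamma)^2+C\int_0^ty$, which gives the lower bound. ∎

### 2.2 Moments in the Chebyshev variable

For $\tau\in\mathbb T$, set
$$t(\tau)=\tfrac T2(1-\cos\tau),\qquad s(\tau)=\tfrac T2\sin\tau,\qquad \Gamma(\tau)=\bar\gamma(t(\tau)).$$
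The function $\Gamma$ is even, and $\cos\omega\tau$ is a polynomial of degree $|\omega|$ in $t$. Hence
$$d_n\le\sum_{|\omega|>n}|\hat\Gamma(\omega)|. \tag{2.1}$$

Let $\mathcal A$ be the algebra of real functions on $\mathbb T\times\mathbb R^d$ with a bounded holomorphic extension to some tube $\{|\operatorname{Im}(\tau,x)|<\delta\}$. It is closed under differentiation. After the substitution $t=t(\tau)$, it contains the entries of $\alpha,\beta,\varphi$.

For $f\in\mathcal A$, put $h_f(\tau)=\mathbb E f(\tau,X_{t(\tau)})$, so that $\Gamma_j=h_{\varphi_j}$ and $h_1=1$. By Itô's formula,
$$h_f'=h_{\partial_\tau f}+\sum_j\Gamma_j\,h_{s\alpha_j\cdot\nabla f}+\frac12\sum_{i,j}\Gamma_i\Gamma_j\,h_{s\operatorname{Tr}(\beta_i\beta_j^\top\nabla^2f)}. \tag{2.2}$$
Thus each derivative of $\Gamma$ is a polynomial in finitely many functions $h_f$. In particular, it is bounded independently of $\xi$.

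## 3. Convergence of the polynomial projection

**Theorem 3.1.** Let Assumption 2.1 hold. Then
$$d_n\le C\exp(-c\sqrt n\log n),\qquad n\ge1.$$
If Assumption 2.2 also holds, then $d_n\le C\exp(-cn^{2/3})$. The constants depend only on $T,\rho,R,d,q,K$ and, in the second case, on $\lambda$.

For the lower bound, let $\varphi^*(x)=(1,\cos x,\sin x,\cos2x,\sin2x)$. Given a continuous function $a:\mathbb R\to\mathbb R$, consider
$$dX_t=\Big(a(t)(1+\cos X_t)-\tfrac12\sin X_t\,(1-\cos X_t)\Big)dt+\sin X_t\,dW_t,\qquad X_0=\tfrac\pi2. \tag{3.1}$$
For $a(t)=\cos t$, this has the form (1.1) with $\varphi=\varphi^*$, and it satisfies Assumption 2.1.

**Theorem 3.2.** Take $T=4$, $a(t)=\cos t$ and $\bar\gamma(t)=\mathbb E\varphi^*(X_t)$ in (3.1). Then $\bar\gamma$ is not analytic at $t=\pi/2$, and for all large $n$,
$$d_n\ge\exp(-C\sqrt n\log n).$$

Only the constant component of $\bar\gamma$ enters these dynamics, so the obstruction is already present for ordinary SDEs. In Section 4.2, the mean-field interaction itself creates the singular time.

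**Theorem 3.3.** Let $\mathcal E$ be the class of equations (1.1) with $T=4$, $d=K=2$, $q=1$, arbitrary $\xi\in L^2$, and time-independent coefficients satisfying Assumption 2.1 with $\rho=1$, $R=10$. There is $C$ such that, for all large $n$ and every subspace $\mathcal V\subset L^2(0,4)$ of dimension at most $n+1$,
$$\sup_{\mathcal E}\ \operatorname{dist}_{L^2}(\bar\gamma_2,\mathcal V)\ge\exp(-C\sqrt n\log n).$$

The rates for $d_n$ carry over to the minimization problem.

**Corollary 3.4.** Under Assumption 2.1, $F$ has a minimizer on $S_n$. For any minimizer $\gamma_n$, both $F(\gamma_n)$ and $\|\gamma_n-\bar\gamma\|_{L^2}$ lie between $c\,d_n^2$ and $C\,d_n$.

*Proof.* On $S_n$, $F$ is continuous [1, Section 2.1] and, by Lemma 2.4, coercive. By the same lemma, both quantities are comparable to $e_n=\operatorname{dist}_{L^2}(\bar\gamma,S_n)\le Cd_n$. Let $Q_\nu$ be the $L^2$-projection of $\bar\gamma$ on $S_\nu$. Nikolskii's inequality gives $\|Q_{\nu+1}-Q_\nu\|_\infty\le C\nu e_\nu$. Hence, by Theorem 3.1,
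$$d_n\le Ce_n^{1/2}\sum_\nu\nu e_\nu^{1/2}\le Ce_n^{1/2}.\qquad∎$$

The degree needed for accuracy $\epsilon$ is therefore of order $(\log(1/\epsilon)/\log\log(1/\epsilon))^2$ in the worst case.

### 3.1 Upper bounds

We treat the two cases of Theorem 3.1 together, by setting
$$w(\nu)=\sqrt\nu\,\log(1+\nu^{1/6})\quad\text{(general case)},\qquad w(\nu)=\nu^{2/3}\quad\text{(elliptic case)}.$$
In both cases $w$ is increasing, $w(\nu)\le\nu^{2/3}$, and $w(\nu)/\nu$ is decreasing. In particular, $w$ is subadditive. For $N\in\mathbb N$ and $\kappa\ge0$, define
$$E_\kappa(\omega)=e^{\kappa w(|\omega|\wedge N)},\qquad M(\kappa)=1+\sum_{\omega\in\mathbb Z}\langle\omega\rangle^3E_\kappa(\omega)|\hat\Gamma(\omega)|.$$
Then $E_\kappa(\omega+\omega')\le E_\kappa(\omega)E_\kappa(\omega')$. Since $\Gamma$ is smooth, $M$ is finite and continuous, and $M(0)\le C$.

**Proposition 3.5.** Under the hypotheses of either case of Theorem 3.1, there is $\varepsilon_0>0$ with the following property. For each $f\in\mathcal A$ there are $\kappa_f,C_f>0$ such that
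$$\kappa\le\kappa_f\ \text{ and }\ \kappa M(\kappa)^2\le\varepsilon_0\quad\Longrightarrow\quad\sum_\omega\langle\omega\rangle E_\kappa(\omega)^2|\hat h_f(\omega)|^2\le C_f.$$
The constants depend only on the parameters in Theorem 3.1 and, for $\kappa_f$ and $C_f$, on the tube and bound for $f$. They do not depend on $N$.

The proof is in Appendix B.1.

*Proof of Theorem 3.1.* Only finitely many $f$ are used below. Let $\kappa_0$ be the smallest of their $\kappa_f$. Suppose that $\kappa\le\kappa_0$ and $\kappa M(\kappa)^2\le\varepsilon_0$.

Since $\langle\omega\rangle^{-1/2}\in\ell^3$, Proposition 3.5 and Hölder's inequality bound $E_\kappa\hat h_f$ in $\ell^{6/5}$. Young's inequality gives $\ell^{6/5}*\ell^{6/5}*\ell^{6/5}\subset\ell^2$, so (2.2) bounds $\omega E_\kappa\hat h_f$ in $\ell^2$. Hence $E_\kappa\hat h_f$ is bounded in $\ell^1$. This last norm is submultiplicative, and $\Gamma'''$ is a polynomial in functions $h_f$. Therefore $M(\kappa)\le M_*$, with $M_*$ independent of $\kappa$ and $N$.

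Let $\kappa_*=\min\{\kappa_0,\varepsilon_0/(2M_*^2)\}$. On $[0,\kappa_*]$, the continuous function $\kappa M(\kappa)^2$ starts at $0$ and takes no value in $(\varepsilon_0/2,\varepsilon_0]$. It therefore stays below $\varepsilon_0$, and $M(\kappa_*)\le M_*$. Letting $N\to\infty$ and using (2.1), we obtain $d_n\le M_*e^{-\kappa_*w(n)}$. In the general case, $w(n)\ge\frac16\sqrt n\log n$. ∎

### 3.2 Lower bounds

In this subsection, $X$ solves (3.1) on $[0,\infty)$ and $\bar\gamma=\mathbb E\varphi^*(X)$. By Itô's formula, $X=2\arctan Y$, where
$$dY_t=a(t)\,dt+Y_t\,dW_t,\qquad Y_0=1.$$
Fix a continuous $\psi:\mathbb R\to[0,1]$ with compact support in $(-\infty,0)$ and equal to $1$ on $[-4,-1/200]$. Put
$$g(t)=\mathbb E\psi(Y_t).$$

We need two intermediate results, proved in Appendix B.2 and B.3. The first measures how quickly mass crosses the origin.

**Proposition 3.6.** Let $t_0>0$. Suppose that $a\ge0$ on $[0,t_0]$ and that $u/4\le-a(t_0+u)\le u$ for small $u>0$. Then $g=0$ on $[0,t_0]$, and for small $\delta>0$,
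$$g(t_0+\delta)\ge\exp\big(-C\delta^{-1}\log^2(1/\delta)\big).$$

The second recovers $g$ from $\bar\gamma$. For an open interval $I$, let $I_\delta$ be its complex $\delta$-neighbourhood. Let $\mathcal G(I)$ be the set of $\chi\in C_c^\infty(I;\mathbb C)$ with $|\chi^{(j)}|\le C_\chi^{j+1}j!^{3/2}$ for all $j$. This Gevrey class contains non-negative bump functions with arbitrarily small support, so it separates continuous functions on $I$.

**Proposition 3.7.** Suppose that $a|_I$ has a bounded holomorphic extension to $I_{2\delta}$. Then there are holomorphic functions $\mu_j:I_\delta\to\mathbb C^5$, real on $I$, such that $|\mu_j|\le C^{j+1}/(2j)!$ and
$$\int\chi g\,dt=\sum_{j\ge0}\int\chi^{(j)}\,\mu_j\cdot\bar\gamma\,dt,\qquad\chi\in\mathcal G(I\cap(0,\infty)). \tag{3.2}$$

For $a=\cos$, these propositions apply with $t_0=\pi/2$ and $I=\mathbb R$. We may take the $\mu_j$ on the strip $|\operatorname{Im}t|<1$.

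*Proof of Theorem 3.2.* Define $\mathcal SP=\sum_j(-1)^j(\mu_j\cdot P)^{(j)}$.

*Step 1: loss of analyticity.* Suppose that $\bar\gamma$ is analytic at $t_0$. By Cauchy's estimates, $\mathcal S\bar\gamma$ converges to a holomorphic function near $t_0$. By (3.2), it equals $g$ there. This is impossible, since $g$ vanishes to the left of $t_0$ and is positive to the right.

*Step 2: the action of $\mathcal S$ on polynomials.* Let $P\in S_\nu$, $\nu\ge1$. Bernstein's bound for polynomials on ellipses gives $|P(z)|\le e^{C\nu|\operatorname{Im}z|}\|P\|_\infty$ for $|z-t_0|\le1$. For $|z-t_0|\le\frac12$ and $j\ge1$, apply Cauchy's estimate to the $j$-th term of $\mathcal SP$ on a circle of radius $\min\{j/\nu,1/4\}$. This yields
$$|\mathcal SP(z)|\le e^{C\nu|\operatorname{Im}z|}\|P\|_\infty\sum_j\frac{C^{j+1}(\nu^j+j!)}{(2j)!}\le Ce^{C\sqrt\nu+C\nu|\operatorname{Im}z|}\|P\|_\infty. \tag{3.3}$$
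By Theorem 3.1, $\sum_\nu e^{C\sqrt\nu}d_\nu^{1/2}<\infty$. Applying (3.3) to $P_{\nu+1}-P_\nu$ shows that $\mathcal SP_\nu$ converges uniformly on $[t_0-\frac12,t_0+\frac12]$. By (3.2), the limit is $g$. On this interval,
$$|g-\mathcal SP_n|\le C\sum_{\nu\ge n}e^{C\sqrt\nu}d_\nu\le Cd_n^{1/2}. \tag{3.4}$$

*Step 3: conclusion.* Let $\delta=n^{-1/2}\log n$, and consider the disc $|z-t_0|<2\delta$ slit along $[t_0-2\delta,t_0]$. By (3.3), $|\mathcal SP_n|\le e^{C\sqrt n\log n}$ on the disc. By (3.4), $|\mathcal SP_n|\le Cd_n^{1/2}$ on the slit. The harmonic measure $\theta\in(0,1)$ of the slit, seen from $t_0+\delta$, does not depend on $\delta$. The two-constants theorem and (3.4) give
$$g(t_0+\delta)\le d_n^{\theta/2}e^{C\sqrt n\log n}.$$
By Proposition 3.6, the left side is at least $e^{-C\sqrt n\log n}$. ∎

*Proof of Theorem 3.3.* Let $\epsilon$ be the supremum in the statement, and complexify $\mathcal V$. Put $N=An$ and $\ell=\sqrt N\log N$, where the constant $A$ is fixed at the end.

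*Step 1: translates of $g$.* For $r\in[0,1]$, the process $t\mapsto(X_{t+r},t+r)$ solves a time-homogeneous equation whose coefficients obey the bounds of $\mathcal E$. Take $\varphi_1=1$, and let $\varphi_2(x,y)$ be a normalized multiple of $\mu_j(y)\cdot\varphi^*(x)$. It follows that $(\mu_j\cdot\bar\gamma)(\cdot+r)$ is within $\epsilon C^{j+1}/(2j)!$ of $\mathcal V$.

Fix a non-zero $\chi\in\mathcal G((0,1))$ with $0\le\chi\le1$. For $|z|\le2N$, the $j$-th derivative of $\chi(r)e^{-zr}$ is bounded by $C^{j+1}(N^j+j^{3j/2})$. By (3.2), the function
$$t\mapsto\int\chi(r)e^{-zr}g(t+r)\,dr$$
is therefore within $\epsilon e^{C\sqrt N}$ of $\mathcal V$.

For $1\le\sigma\le N$ and $|\omega|\le N$, define
$$h(t)=e^{-\sigma(t-t_0)}g(t)\mathbf 1_{[t_0,4]}(t),\qquad H_\omega(t)=\int\chi(r)e^{-i\omega r}h(t+r)\,dr.$$
Each $H_\omega$ is supported in $[0,4]$. On that interval, removing the cutoff at time $4$ changes it by at most $e^{-2\sigma}$. Hence, in $L^2(\mathbb R)$, every $H_\omega$ is within
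$$\eta=\epsilon e^{C\sqrt N+2\sigma}+2e^{-2\sigma}$$
of the space $e^{-\sigma t}\mathbf 1_{[0,4]}\mathcal V$. Also, $\hat H_\omega(\zeta)=\hat h(\zeta)\hat\chi(\omega-\zeta)$, where $\hat h(\zeta)=\int e^{-i\zeta t}h(t)\,dt$.

*Step 2: $\hat h$ is not small on a large set.* Let $\mathcal L(z)=\int_0^{4-t_0}e^{-zu}g(t_0+u)\,du$. Then $|\mathcal L|\le1$ on $\operatorname{Re}z\ge1$, and $|\hat h(\zeta)|=|\mathcal L(\sigma+i\zeta)|$. Proposition 3.6, used for $u\in[\ell/N,2\ell/N]$, gives $\mathcal L(\sigma+N)\ge e^{-C\ell}$. Since $\log|\mathcal L|$ is subharmonic and non-positive,
$$-C\ell\le\frac1\pi\int\frac{N}{N^2+\zeta^2}\log|\hat h(\zeta)|\,d\zeta\le\frac1{2\pi N}\int_{-N}^N\log|\hat h|.$$
So there is $C_1$, independent of $\sigma$ and $N$, such that
$$D=\{|\zeta|\le N/2:\ |\hat h(\zeta)|\ge e^{-C_1\ell}\}$$
has measure at least $N/2$. Choose $\sigma=C_1\ell$, which lies in $[1,N]$ for large $n$.

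*Step 3: counting dimensions.* Take Fourier transforms, restrict to $D$ and divide by $\hat h$. The functions $f_\omega=\hat\chi(\omega-\cdot)$, $|\omega|\le N$, are then within $\eta'=\sqrt{2\pi}\,\eta e^{C_1\ell}$ of one subspace of $L^2(D)$ of dimension at most $n+1$.

For a unit vector $e\in L^2(D)$, Young's inequality gives $\int|(f_\omega,e)|^2d\omega\le\|\hat\chi\|_{L^1}^2$. Summing over an orthonormal basis of the subspace,
$$cN\le\int_{-N}^N\|f_\omega\|_{L^2(D)}^2\,d\omega\le\|\hat\chi\|_{L^1}^2(n+1)+2N\eta'^2,$$
where $c$ depends only on $\chi$. For $A$ large, this bounds $\eta'$ below by a positive constant. Since $\eta'=\sqrt{2\pi}\,(\epsilon e^{C\sqrt N+3C_1\ell}+2e^{-C_1\ell})$, we conclude that $\epsilon\ge e^{-C\ell}$. ∎

## 4. Study of specific models

### 4.1 Kuramoto MV-SDE

The first test case of [1] is
$$dX_t=\big(\mathbb E[\sin X_t]\cos X_t-\mathbb E[\cos X_t]\sin X_t\big)dt+\sigma\,dW_t,\qquad X_0=x_0, \tag{4.1}$$
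with $\varphi=(\sin,\cos,1)$. We treat it together with Kowalevsky's example.

**Proposition 4.1.** For any $T>0$ and all large $n$, the following bounds hold.

1. For (4.1), with $\sigma>0$ and $x_0\in\mathbb R$, we have $\exp(-n^{2/3}\log n)\le d_n\le\exp(-cn^{2/3})$.
2. For $X=W$ and $\varphi(x)=(1,(1+x^2)^{-1})$, we have $\exp(-Cn^{2/3})\le d_n\le\exp(-cn^{2/3})$.

*Proof.* The upper bounds follow from Theorem 3.1. Markov's inequality for higher derivatives gives $\|P^{(j)}\|_\infty\le(C\nu^2/j)^j\|P\|_\infty$ on $S_\nu$. Apply it to $\bar\gamma=P_n+\sum_{\nu\ge n}(P_{\nu+1}-P_\nu)$, using $d_\nu\le Cd_n^{1/2}e^{-c\nu^{2/3}}$ for $\nu\ge n$. For all $j,n\ge1$, this gives
$$|\bar\gamma^{(j)}(0)|\le(C/j)^j\big(n^{2j}+j^{3j}d_n^{1/2}\big). \tag{4.2}$$

In case 2, $|\bar\gamma^{(j)}(0)|=2^{-j}(2j)!$, so $(cj^3)^j\le n^{2j}+j^{3j}d_n^{1/2}$. Taking $j=\lceil An^{2/3}\rceil$ with $A$ large gives the claim.

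In case 1, uniqueness shows that $\Theta=X-x_0$ has a symmetric law. With $r(t)=\mathbb E\cos\Theta_t$, we get
$$d\Theta=-r\sin\Theta\,dt+\sigma\,dW,\qquad\bar\gamma=(r\sin x_0,\ r\cos x_0,\ 1).$$
Let $m_k(t)=\mathbb E[(\cos\Theta_t-1)^k]$. Then $m_0=1$, $r=1+m_1$, and $m_k(0)=0$ for $k\ge1$. Itô's formula gives
$$-m_k'=\tfrac{\sigma^2}2k(2k-1)m_{k-1}+\tfrac{\sigma^2}2k^2m_k+k(1+m_1)(2m_k+m_{k+1}),\qquad k\ge1.$$
All coefficients on the right are positive. By induction, the numbers $D_k^j=(-1)^jm_k^{(j)}(0)$ are non-negative, and
$$D_k^{j+1}\ge\tfrac{\sigma^2}2k^2\big(D_{k-1}^j+D_k^j\big)+D_{k+1}^j.$$
Starting from $D_1^j$, raise the lower index to $k$, keep it there for $j-2k+1$ steps, and then lower it until $D_0^0=1$ is reached. This gives $D_1^j\ge c^jk^{2(j-2k+1)}$. With $k=\lceil j/\log j\rceil$, we obtain
$$|r^{(j)}(0)|\ge(cj/\log j)^{2j}\qquad\text{for large }j.$$
By (4.2), $(cj^3/\log^2j)^j\le n^{2j}+j^{3j}d_n^{1/2}$. Take $j=\lceil A(n\log n)^{2/3}\rceil$ with $A$ large, so that $n^{2j}$ is at most half of the left side. Then $d_n\ge\exp(-Cj\log\log j)$, which implies the claim. ∎

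### 4.2 A singular time created by the interaction

**Proposition 4.2.** Consider the scalar, time-homogeneous MV-SDE (3.1) with $a(t)=\mathbb E[\sin X_t]-\theta$ and $T=1$. If $\theta<1$ is close enough to $1$, then $\mathbb E\varphi^*(X_t)$ fails to be analytic at some $t_0\in(0,1)$.

*Proof.* We have $a(0)=1-\theta$. By Itô's formula, $a'(0)=-\frac12$, and $a''$ is bounded uniformly in $\theta\in[0,1]$. For $\theta$ near $1$, the function $a$ therefore has a first zero $t_0\in(0,1)$, with $-1<a'(t_0)<-\frac14$. Thus Proposition 3.6 applies. If $\mathbb E\varphi^*(X_t)$ were analytic at $t_0$, then $a$ would be too, and Proposition 3.7 would apply near $t_0$. Step 1 in the proof of Theorem 3.2 then gives a contradiction. ∎

### 4.3 Linear coefficients

The algebraic rates of [1] are expected there to extend to coefficients of linear growth. Theorem 3.1 does not extend in this way.

**Proposition 4.3.** Let $T=2$, $\varphi(x)=(1,\cos x_2)$ and
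$$dX^1=X^1dW,\qquad dX^2=X^1dt+X^2dW,\qquad X_0=(1,-1).$$
Then $d_n\ge\exp(-3\log^2n)$ for infinitely many $n$.

*Proof.* We have $X_t^2=(t-1)e^{W_t-t/2}$. Taylor's formula for the cosine gives
$$\bar\gamma_2^{(2m)}(1)=\sum_{l=0}^m(-1)^l\binom{2m}{2l}\big(l(2l-1)\big)^{2m-2l}e^{l(2l-1)}.$$
In modulus, the term $l=m-i$ is at most $(16m^6e^{1-2m})^i$ times the term $l=m$. Hence $|\bar\gamma_2^{(2m)}(1)|\ge\frac12e^{2m^2-m}$ for large $m$. If the claim failed, Markov's inequality would give
$$|\bar\gamma_2^{(j)}(1)|\le C^j\sum_{\nu\ge1}\nu^{2j}e^{-3\log^2\nu}\le e^{j^2/3+Cj}.$$
For $j=2m$ large, this is a contradiction. ∎

## Appendix A. Weighted operator estimates

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of the complex space $L^2(\mathbb T\times\mathbb R^d)$. The inner product is linear in its first argument.

For $p=(\omega,k)\in\mathbb Z\times\mathbb Z^d$, let $\Pi_p$ be the orthogonal projection on time frequency $\omega$ and space frequencies in $k+[-\frac12,\frac12)^d$. A function $m(p)$ acts as the operator $\sum_pm(p)\Pi_p$, which commutes with $\partial_\tau$ and $\nabla$. We write $\Omega$ for the multiplier $\langle\omega\rangle$ and $\Lambda$ for the multiplier $\langle k\rangle$. We use Schur's test in this form: if $\|\Pi_pL\Pi_{p'}\|\le B(p-p')$, then $\|L\|\le\sum_pB(p)$.

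For $\nu,y\ge0$, define
$$\vartheta(\nu,y)=\frac{\sqrt\nu}{\sqrt\nu+y}\,\mathbf 1_{y<\nu^{2/3}}\quad\text{(general case)},\qquad\vartheta(\nu,y)=\mathbf 1_{y<\nu^{2/3}}\quad\text{(elliptic case)},$$
with $\vartheta(0,\cdot)=0$. Then $w(\nu)=\int_0^\infty\vartheta(\nu,y)\,dy$. Set
$$\Phi(\omega,k)=\int_{|k|}^\infty\vartheta(\omega_+\wedge N,y)\,dy.$$
This function is bounded and vanishes outside $\mathcal O=\{\omega\ge1,\ |k|<\omega^{2/3}\}$. For $\omega\ge0$, we have $e^{\kappa\Phi(\omega,0)}=E_\kappa(\omega)$.

**Lemma A.1.** Let $\Delta=\Phi(p)-\Phi(p')$. Uniformly in $N$:

1. $|\Delta|\le w(|\omega-\omega'|\wedge N)+|k-k'|$;
2. $|\Delta|\le C\langle k\rangle^{-1/2}$ if $k=k'$ and $|\omega-\omega'|=1$;
3. in the general case, $\langle k'\rangle|\Delta|\le C\langle p-p'\rangle^3\langle\omega'\rangle^{1/2}$.

*Proof.* Since $\vartheta$ increases with $\nu$, an increment of $\Phi$ in $\omega$ is largest at $k=0$. Part 1 then follows from the subadditivity of $w$ and from $\vartheta\le1$.

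The increment from $\omega$ to $\omega+1$ vanishes unless $\omega\ge0$ and $|k|<(\omega+1)^{2/3}$. In that case it is at most
$$w(\omega+1)-w(\omega)\le\frac{w(\omega+1)}{\omega+1}\le(\omega+1)^{-1/3}.$$
This proves part 2. It also bounds the increment by $C\langle\omega\rangle^{1/2}/\langle k\rangle$. In the general case, the formula for $\vartheta$ gives the same bound for a unit step in $k$.

For part 3, sum these bounds along a shortest lattice path from $p'$ to $p$. The path has at most $C|p-p'|$ steps. Along it, $\langle\omega\rangle^{1/2}/\langle k\rangle$ is at most $\langle p-p'\rangle^{3/2}$ times its value at $p'$. ∎

Call $f$ *admissible* if it is a polynomial of degree at most two in the components of $\Gamma$, with coefficients in $\mathcal A$. We identify $f$ with its multiplication operator, and put
$$r=d+3,\qquad m=e^{\kappa\Phi}\Lambda^{-r},\qquad f^m=mfm^{-1},\qquad\varepsilon=\kappa M(\kappa)^2\ge\kappa.$$
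Note that $(f_1f_2)^m=f_1^mf_2^m$.

**Lemma A.2.** Let $f$ be admissible, $|\theta|\le2$, and $\varepsilon$ sufficiently small. The following hold with constants independent of $N$ and $\kappa$.

1. The operators $\Lambda^\theta f\Lambda^{-\theta}$ and $\Lambda^\theta f^m\Lambda^{-\theta}$ have norm at most $C$, and
$$\|(\Lambda^\theta f^m\Lambda^{-\theta}-f)z\|\le C\varepsilon\|z\|+C\|\Lambda^{-1}z\|.$$
2. The operator $U=s^m-s$ commutes with $\Lambda$ and $\nabla$, and $\|Uz\|\le C\varepsilon\|\Lambda^{-1/2}z\|$.
3. In the general case,
$$\|(f^m-f)\nabla z\|+\|(f^m-f)^*\nabla z\|\le C\varepsilon\|\Omega^{1/2}z\|+C\|z\|.$$

*Proof.* Let $f_0\in\mathcal A$, and let $T_y$ be translation by $y$. The identity
$$\Pi_pf_0\Pi_{p'}=T_{-y}\Pi_p\,f_0(\cdot+y)\,\Pi_{p'}T_y$$
extends holomorphically to small complex $y$. Taking $y=-ic(p-p')/|p-p'|$ gives $\|\Pi_pf_0\Pi_{p'}\|\le Ce^{-c|p-p'|}$.

Expand the monomials in $\Gamma$ in Fourier series. We obtain $\|\Pi_pf\Pi_{p'}\|\le B(p-p')$, where, for small $\kappa$,
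$$\sum_p\langle k\rangle^{r+4}B(p)\le CM(0)^2\le C,\qquad\sum_p\langle p\rangle^3\langle k\rangle^{r+4}E_\kappa(\omega)e^{\kappa|k|}B(p)\le CM(\kappa)^2. \tag{A.1}$$
The first sum bounds $\Lambda^\theta f\Lambda^{-\theta}$.

The $(p,p')$ block of $\Lambda^\theta f^m\Lambda^{-\theta}-f$ is $\Pi_pf\Pi_{p'}$ times the scalar $(\langle k\rangle/\langle k'\rangle)^{\theta-r}e^{\kappa\Delta}-1$. This scalar has modulus at most
$$C\langle k-k'\rangle^{r+4}\big(\langle k'\rangle^{-1}+\kappa|\Delta|e^{\kappa|\Delta|}\big). \tag{A.2}$$
Apply Schur's test to the two terms separately. For the first, use the first sum in (A.1). For the second, use Lemma A.1(1) and the second sum. This proves part 1.

For part 3, multiply (A.2) by $C\langle k'\rangle$ and also use Lemma A.1(3). The bound (A.2) holds equally for the adjoint, since $(f^m)^*=m^{-1}fm$.

Finally, $s$ commutes with $\Lambda$ and $\nabla$, and it only connects $(\omega,k)$ to $(\omega\pm1,k)$. So part 2 follows from Lemma A.1(2). ∎

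## Appendix B. Proofs

### B.1 Proof of Proposition 3.5

*Step 1: the equation.* Keep $\bar\gamma$ fixed, and let $X^{x_0}$ solve the resulting ordinary SDE from $x_0$. The law of $X_t$ is a mixture of the laws of $X_t^{x_0}$. By Minkowski's inequality, it is enough to prove the estimate for $h_f$ computed from $X^{x_0}$, uniformly in $x_0$.

Let $\varrho(x)=\prod_i\cosh(x_i-x_{0,i})$ and $u(\tau)=\varrho\cdot\operatorname{Law}(X^{x_0}_{t(\tau)})$. The coefficients are bounded, so $u(\tau)$ has bounded mass. By Itô's formula, its Fourier transform at space frequency $\eta$ has $\tau$-derivative $O(\langle\eta\rangle^2)$. Thus
$$\|\Lambda^{-d}u\|+\|\Omega\Lambda^{-d-2}u\|\le C. \tag{B.1}$$
The entries of $\nabla\varrho/\varrho$ belong to $\mathcal A$, so the Fokker-Planck equation takes the form
$$\partial_\tau u=s\,[\operatorname{div}(A\nabla u+bu)+b_0u],\qquad A=\Sigma\Sigma^\top,\qquad\Sigma=\Gamma\beta/\sqrt2.$$
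All entries of $\Sigma,A,b,b_0$ are admissible, with bounds uniform in $x_0$.

Set $v=mu$. Since $\Phi$ is bounded, (B.1) shows that $\Lambda^3v$ and $\Omega\Lambda v$ are in $L^2$. This justifies all the pairings below. Define
$$\mathcal N=\|\Omega^{1/2}v\|+\|\Lambda^{3/4}v\|,\qquad\mathcal D=\varepsilon\mathcal N+\|\Lambda^{1/4}v\|\le2\mathcal N.$$
Conjugating the equation by $m$ gives
$$\partial_\tau v=\operatorname{div}(A^m\nabla(sv))+\mathcal R,\qquad\mathcal R=\operatorname{div}(A^m\nabla Uv+b^ms^mv)+b_0^ms^mv. \tag{B.2}$$
By Lemma A.2, $\|\Lambda^{-3/4}\mathcal R\|\le C\mathcal D$. Write $Q(y,z)=(A^m\nabla y,\nabla z)$. We claim that
$$|\operatorname{Im}Q(sv,v)|\le C\mathcal D\mathcal N. \tag{B.3}$$

*Step 2: proof of (B.3) in the general case.* Put
$$V=\Sigma^\top\nabla,\qquad L_1=\big((\Sigma^\top)^m-\Sigma^\top\big)\nabla,\qquad L_2=(\Sigma^m-\Sigma)^*\nabla.$$
Then $Q(y,z)=(Vy+L_1y,\,Vz+L_2z)$. By Lemma A.2(3), $\|L_iv\|+\|L_i(sv)\|\le C\mathcal D$.

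Pair (B.2) with $sv$ and take real parts. By periodicity, $\operatorname{Re}(\partial_\tau v,sv)=-\frac12(s'v,v)$. Hence
$$\|V(sv)\|^2\le C\mathcal D\|V(sv)\|+C\mathcal D\mathcal N,$$
and so $\|V(sv)\|\le C\mathcal N$. Since $V$ commutes with $s$,
$$Q(sv,v)=(sVv,Vv)+\big(V(sv)+L_1(sv),L_2v\big)+\big(L_1v,V(sv)\big)+\big([L_1,s]v,Vv\big).$$
The first term is real, and the next two are $O(\mathcal D\mathcal N)$. For the last, note that $(\Sigma^\top)^m$ commutes with $s^m$, so $[L_1,s]=[U,(\Sigma^\top)^m]\nabla$. Lemma A.2 gives
$$\|\Lambda^{1/4}[L_1,s]v\|\le C\varepsilon\mathcal N,\qquad\|\Lambda^{-1/4}Vv\|\le C\mathcal N.$$
This proves (B.3).

*Step 3: proof of (B.3) in the elliptic case.* Let $y=\Lambda^{1/4}(sv)$, so that $\|y\|\le C\mathcal D$. Pair (B.2) with $\Lambda^{1/4}y$ and take real parts. The time derivative contributes $O(\mathcal D^2)$, and $\mathcal R$ contributes at most $C\mathcal D(\|\nabla y\|+\mathcal D)$. By Assumption 2.2 and Lemma A.2(1),
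$$\operatorname{Re}(\Lambda^{1/4}A^m\Lambda^{-1/4}\nabla y,\nabla y)\ge(\lambda/2-C\varepsilon)\|\nabla y\|^2-C\mathcal D\|\nabla y\|.$$
For small $\varepsilon$, we get $\|\nabla y\|\le C\mathcal D$. Therefore $|Q(sv,v)|\le C\|\nabla y\|\,\|\Lambda^{3/4}v\|\le C\mathcal D\mathcal N$.

*Step 4: the bound on $\mathcal N$.* Pair (B.2) with $v$ and take imaginary parts. By (B.3),
$$\sum_p\omega\,\|\Pi_pv\|^2\le C\mathcal D\mathcal N.$$
On $\mathcal O$, we have $\langle\omega\rangle+\langle k\rangle^{3/2}\le C\omega$. Outside $\mathcal O$, $\Phi=0$, so (B.1) gives
$$\sum_{p\notin\mathcal O}\big(\langle\omega\rangle+\langle k\rangle^{3/2}\big)\|\Pi_pv\|^2\le C.$$
Consequently,
$$\mathcal N^2\le C+C\varepsilon\mathcal N^2+C\|\Lambda^{1/4}v\|\,\mathcal N.$$
Split $\mathcal O$ at $\omega=L$. Below this level, $\Phi\le w(L)$ and (B.1) applies. Above it, $\langle k\rangle^{1/4}\le CL^{-1/3}\langle\omega\rangle^{1/2}$. Thus $\|\Lambda^{1/4}v\|\le C_L+CL^{-1/3}\mathcal N$. Choosing $L$ large and $\varepsilon\le\varepsilon_0$ small gives $\mathcal N\le C$.

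*Step 5: return to the moments.* We have $2\pi\hat h_f(\omega)=(u,e^{i\omega\tau}f/\varrho)$. The function $f/\varrho$ is holomorphic on a tube and bounded in $L^2$ on its horizontal slices. Hence $\|\Pi_p(f/\varrho)\|\le Ce^{-c|p|}$. For $\omega\ge0$ and $\kappa\le\kappa_f$ small, Lemma A.1(1) gives
$$\langle\omega\rangle^{1/2}E_\kappa(\omega)|\hat h_f(\omega)|\le C\sum_{p'}e^{-c|p'-(\omega,0)|}\langle\omega'\rangle^{1/2}\|\Pi_{p'}v\|.$$
The right side has $\ell^2$-norm at most $C\mathcal N$. Negative frequencies are covered because $h_f$ is real. ∎

### B.2 Proof of Proposition 3.6

Variation of constants shows that $Y_t>0$ for $t\le t_0$, so $g=0$ there. With $B_u=W_{t_0+u}-W_{t_0}-u/2$, it also gives
$$Y_{t_0+\delta}=e^{B_\delta}(Y_{t_0}-J),\qquad J=\int_0^\delta|a(t_0+u)|e^{-B_u}du.$$
Let $b$ be piecewise linear, with values $0,\ 3\log\delta,\ 3\log\delta,\ \log\delta$ at the times $0,\ \delta/3,\ 2\delta/3,\ \delta$. On the event $\sup_{[0,\delta]}|B-b|\le1$,
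$$e^{-1}\le e^{B_\delta}/\delta\le e,\qquad\frac1{24e}\le\delta J\le\frac e2.$$
Fix $y_0$ with $\mathbb P(Y_{t_0}\le y_0)\ge\frac12$. This event is independent of $B$. If both events occur and $\delta$ is small, then $Y_{t_0+\delta}\in[-4,-1/200]$.

The event $\{\sup_{[0,\delta]}|W|\le1\}$ is symmetric. The Cameron-Martin formula and Jensen's inequality therefore give
$$\mathbb P\Big(\sup_{[0,\delta]}|B-b|\le1\Big)\ge e^{-\frac12\int_0^\delta(b'+1/2)^2}\,\mathbb P\Big(\sup_{[0,\delta]}|W|\le1\Big)\ge e^{-C\delta^{-1}\log^2(1/\delta)}.\qquad∎$$

### B.3 Proof of Proposition 3.7

*Step 1: the Cauchy transform.* For $\operatorname{Im}z>0$, let $G(t,z)=\mathbb E[(Y_t-z)^{-1}]$. Itô's formula and the identity $y^2=(y-z)^2+2z(y-z)+z^2$ give
$$G_t=\tfrac12(z^2G)_{zz}-aG_z. \tag{B.4}$$
Since $Y=\tan(X/2)$,
$$G(t,i)=\tfrac i2\,\mathbb E[1+e^{-iX_t}],\qquad G_z(t,i)=-\tfrac14\,\mathbb E[(1+e^{-iX_t})^2]. \tag{B.5}$$
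Both are linear functions of $\bar\gamma(t)$.

*Step 2: the adjoint problem.* Fix $\zeta$ with $\operatorname{Re}\zeta\in\operatorname{supp}\psi$ and $0\le\operatorname{Im}\zeta\le1$. The segment $[\zeta,i]$ has bounded length and stays away from $0$, uniformly in $\zeta$. For $z$ on this segment, we solve
$$Z_t+\tfrac12z^2Z_{zz}+aZ_z=0,\qquad Z(t,\zeta)=0,\qquad Z_z(t,\zeta)=2\zeta^{-2}\chi(t). \tag{B.6}$$
Let $\mathcal J$ denote integration from $\zeta$ to $z$, and set
$$\mathcal Tf=-\mathcal J\big[2z^{-2}(\mathcal J\partial_tf+af)\big],\qquad Z_z=\sum_{\nu\ge0}\mathcal T^\nu(2\zeta^{-2}\chi),\qquad Z=\mathcal JZ_z.$$

To prove convergence, expand the series into words in the two letters $\partial_t$ and $a$. There are at most $2^{k+l}$ words with $k$ letters $\partial_t$ and $l$ letters $a$. Each carries a scalar iterated integral of length $2k+l$, which is continuous in $\zeta$ and bounded by $C^{k+l+1}/(2k+l)!$.

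By Leibniz's rule, such a word maps $\chi$ to $\sum_{j\le k}b_j\chi^{(j)}$. Here $b_j$ is a sum of $\binom kj$ terms, each obtained by deleting $j$ letters $\partial_t$ and applying the remaining word to $1$. Cauchy's estimate, used $k-j$ times with radius $\delta/(k-j)$, gives $|b_j|\le C^{k+l}(k-j)!$ on $I_\delta$.

Since $(2k+l)!\ge(2j)!\,(2k-2j)!\,l!$, the total coefficient of $\chi^{(j)}$ in $Z$ or $Z_z$ is holomorphic on $I_\delta$ and bounded by
$$\frac{C^{j+1}}{(2j)!}\sum_{\nu,l\ge0}\frac{C^{\nu+l}\,\nu!}{(2\nu)!\,l!}\le\frac{C'^{\,j+1}}{(2j)!}.$$
For $\chi\in\mathcal G(I\cap(0,\infty))$, the series and their first $t$-derivatives therefore converge absolutely and uniformly. So $Z$ solves (B.6), and it vanishes for $t\notin\operatorname{supp}\chi$.

*Step 3: duality.* Suppose that $\operatorname{Im}\zeta>0$. By (B.4) and (B.6),
$$\partial_t(ZG)=-\partial_z\Big[\tfrac12z^2GZ_z-\tfrac12Z(z^2G)_z+aZG\Big].$$
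The time integral of the bracket is therefore constant along the segment. At $z=\zeta$, it equals $\int\chi(t)G(t,\zeta)\,dt$. Evaluating it at $z=i$ by (B.5), we obtain
$$\int\chi(t)G(t,\zeta)\,dt=\sum_j\int\chi^{(j)}(t)\,\tilde\mu_j(t,\zeta)\cdot\bar\gamma(t)\,dt.$$
The $\tilde\mu_j$ are holomorphic in $t\in I_\delta$, continuous in $\zeta$ up to the real axis, and bounded by $C^{j+1}/(2j)!$.

Take $\chi$ real and $\zeta=x+i\eta$. Multiply by $\psi(x)/\pi$, integrate in $x$, and take imaginary parts. Since $\pi^{-1}\operatorname{Im}(y-x-i\eta)^{-1}$ is the Poisson kernel, the left side tends to $\int\chi g$ as $\eta\downarrow0$. This gives (3.2) with
$$\mu_j(t)=\frac1{2\pi i}\int\psi(x)\Big(\tilde\mu_j(t,x)-\overline{\tilde\mu_j(\bar t,x)}\Big)dx.$$
These functions have the required properties. The case of complex $\chi$ follows by linearity. ∎
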